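# TECHNICAL REPORT

Claude

*Autonomous unpublished manuscript*

# UNLABELED SENSING UP TO A SHIFT: STABLE RECOVERY IN NEAR-LINEAR TIME FROM POLYLOGARITHMICALLY MANY DESIGNED FILTERS

## ABSTRACT

When the sampling vectors have a symmetry, unordered samples can reveal a signal only up to that symmetry. Elhami et al. [1] count the resulting solutions for equally spaced vectors in the plane, and they study uniqueness, efficiency and robustness through the design of the sampling matrix. We obtain all three properties for shift symmetry in high dimension. For any finite abelian group of sufficiently large order $K$, we give a random construction of $\mathrm{polylog}(K)$ convolution filters. With probability $1-o(1)$, their pooled outputs, with no position or filter labels, determine *every* real signal up to a shift. Given a positive bound on the noise, a randomized algorithm recovers the signal with noise amplification polynomial in $K$. Its expected number of real operations is $K\,\mathrm{polylog}(K)$ times a factor logarithmic in the signal-to-noise ratio. Polynomial amplification is unavoidable with this many samples. Our exponents are large, so the result is asymptotic.

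## 1. RECOVERY IN THE SHIFT-INVARIANT SETTING

Let $G$ be an abelian group of order $K$, given as a product of cyclic groups. Examples are $\mathbb Z_K$ and periodic image grids. Shifts act on $x\in\mathbb R^G$ by $(T_gx)(h)=x(h+g)$. Filters $\varphi_1,\dots,\varphi_m\in\mathbb R^G$ define a sampling matrix $\Phi$ with $N=mK$ rows through $(\Phi x)_{j,g}=\langle\varphi_j,T_gx\rangle$. We observe

$$y=P\Phi x+\epsilon,\qquad \|\epsilon\|_\infty\le\epsilon_{\max},\tag{1}$$

where $P$ is an unknown permutation of all $N$ entries. The equally spaced setting of [1] corresponds to one filter and signals confined to the first frequency of a cyclic group. Shifting $x$ only permutes the samples, so we measure errors by

$$\operatorname{dist}(x,x')=\min_{g\in G}\|x-T_gx'\|.$$

Unmarked norms are Euclidean.

**Theorem 1.** *There are absolute constants $C,K_0$ with the following property. For every abelian group $G$ of order $K\ge K_0$, the random construction of Section 3 gives, with probability $1-o(1)$, at most $\log^CK$ filters of norm at most one such that:*

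*(i) For all $x,x'\in\mathbb R^G$ and every permutation matrix $P$,*
$$\operatorname{dist}(x,x')\le K^C\|\Phi x-P\Phi x'\|_\infty .$$

*(ii) For every instance of (1), a randomized algorithm that is given $y$ and $\epsilon_{\max}>0$ returns $x_{\rm out}$ with $\operatorname{dist}(x,x_{\rm out})\le K^C\epsilon_{\max}$. Its expected number of real arithmetic operations and comparisons is at most $K\log^CK\cdot\log(2+\|x\|/\epsilon_{\max})$.*

Thus $x\mapsto\operatorname{sort}(\Phi x)$ is a complete shift invariant with polynomial distortion, which can be evaluated and inverted in near-linear time. No assumption is made on the spectrum of $x$. The earlier general guarantees known to us for sorted invariants use a number of filters at least linear in $K$ and give no efficient inverse. Section 5 contains the comparison.

For a signal fixed in advance, one Gaussian filter has well separated outputs with high probability. The difficulty is that $x$ may depend on the filters. Section 2 shows that no signal can make more than a small fraction of the outputs collide, except where its own shifts nearly coincide. Sections 3 and 4 then use the separated outputs as labels.

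Throughout,

$$\ell=\lceil\log_2K\rceil,\qquad Q=\ell^{10},\qquad M=Q^{13}.$$

We take $K$ sufficiently large. All implied constants are absolute, and $o(1)$ is uniform in $G$.

## 2. ISOLATION OF THE SAMPLE VALUES OF GAUSSIAN FILTERS

Let $\Gamma=\mathbb Z_M\times G$. A vector $v\in\mathbb R^\Gamma$ consists of $M$ blocks in $\mathbb R^G$. We identify $G$ with $\{0\}\times G$ and extend signals by zero to $\Gamma$. The numbers $\langle v,T_gx\rangle$, $g\in\Gamma$, are then the outputs of the $M$ filters that make up $v$.

A hat denotes the unitary Fourier transform in each block. Thus $\hat v(\chi)\in\mathbb C^M$ for every character, or frequency, $\chi$ of $G$. For a signal we regard $\hat x(\chi)$ as a scalar. Parseval's identity gives

$$\frac1{|\Gamma|}\sum_{g\in\Gamma}\langle v,T_gx\rangle^2=\frac1M\sum_\chi|\hat v(\chi)|^2|\hat x(\chi)|^2.\tag{2}$$

From now on $v$ is a standard Gaussian vector. With probability $1-o(1)$,

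$$|\hat v(\chi)|\ge1\quad\text{and}\quad\|\hat v(\chi)\|_\infty\le\ell\qquad\text{for all }\chi.\tag{3}$$

Put $\mathcal K=\{a/K:a\in\mathbb Z,\ |a|\le5\ell\}$. We call $g\in\Gamma$ *isolated* for $x$ if

$$|\langle v,T_gx-e^\kappa T_{g'}x\rangle|\ge K^{-53}\|T_gx-e^\kappa T_{g'}x\|\qquad\text{for all }g'\in\Gamma,\ \kappa\in\mathcal K.\tag{4}$$

**Theorem 2.** *With probability $1-o(1)$, for every $x\in\mathbb R^G$, all but $|\Gamma|/Q$ elements of $\Gamma$ are isolated.*

*Proof.* Fix $x\ne0$ and $\kappa\in\mathcal K$, and write $u_h=x-e^\kappa T_hx$ for $h\in\Gamma$. The vector in (4) is $T_gu_{g'-g}$. If $u_h\ne0$, let $n_h$ be the integer power of two with $n_h\le\|u_h\|<2n_h$, and define

$$s_h(\tau)=\sum_\chi\min\Big\{1,\frac{|\hat u_h(\chi)|}{n_h\tau}\Big\},\qquad0<\tau\le1.$$

This is the effective number of frequencies of $u_h$ at precision $\tau$. It lies in $[1,K]$, and $\tau^2s_h(\tau)$ increases with $\tau$.

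Let $J$ be the least integer with $(Q/2)^J>MK^2$. Then $J\le\ell$ and $Q^J\le K^3$. Put $\tau_i=K^{-1}Q^{-17i}$ for $0\le i\le J$, so that $\tau_J\ge K^{-52}$. Call $h$ a *rival* of $g$ at step $i$ if $u_h\ne0$ and

$$|\langle v,T_gu_h\rangle|\le n_h\tau_i\sqrt{s_h(\tau_i)}.$$

A rival at step $i+1$ is also a rival at step $i$. Let $\Psi_i(g)$ be the sum of $1/s_h(\tau_i)$ over the rivals of $g$ at step $i$.

Lemma 3 below shows that, with probability $1-o(1)$, for all $x$, $\kappa$ and $i<J$,

$$\Psi_{i+1}(g)\le\frac2Q\Psi_i(g)\quad\text{for all but }O(\ell^4Q^{-2})|\Gamma|\text{ elements }g.\tag{5}$$

Over all $\kappa$ and $i$, this excludes $O(\ell^6Q^{-2})|\Gamma|\le|\Gamma|/Q$ elements. For any other $g$, the bound $\Psi_0(g)\le MK$ gives $\Psi_J(g)<1/K$. Hence $g$ has no rival at step $J$, for any $\kappa$. Since $n_h\tau_J\ge K^{-53}\|u_h\|$, it is isolated. □

To prepare for Lemma 3, write $\hat u_h=c_h\hat x$. The factor $c_h(\chi)\in\mathbb C^M$ does not depend on $x$ and has at most two nonzero entries. If $\mathbf e_0$ is the zeroth coordinate vector, then $|\mathbf e_0-c_h|=e^\kappa$. Hence $|c_h|\le3$, and the zeroth entry satisfies

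$$\operatorname{Re}c_{h,0}=\tfrac12|c_h|^2+\tfrac12(1-e^{2\kappa})\ge\tfrac12|c_h|^2-2|\kappa|.\tag{6}$$

A *signed sum* is a combination with coefficients in $\{0,\pm1\}$. A set is *dissociated* if no nontrivial signed sum of its elements vanishes. Its subset sums are then distinct, so its size is at most the base-two logarithm of the group order. A function $f$ of $\chi$ is *Hermitian* if $f(\bar\chi)=\overline{f(\chi)}$.

**Lemma 1.** *Fix $\kappa\in\mathcal K$. Every nonempty $\mathcal H\subseteq\Gamma$ contains a list $h_1,\dots,h_k$, with $1\le k\le\ell$, that determines Hermitian functions $\omega\ge0$ and $\lambda_0,\dots,\lambda_k$ with the following properties at every frequency:*

$$|\lambda_l|\le\omega\le3\sum_{j=1}^k|c_{h_j}|,\qquad |c_h|\le3\omega\quad(h\in\mathcal H).\tag{7}$$

*Moreover, for each $h\in\mathcal H$ there is a signed sum $\lambda$ of the $\lambda_l$ such that, at every frequency,*

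$$\operatorname{Re}(c_{h,0}\bar\lambda)\ge\tfrac1{16}|c_h|^2-2|\kappa|\omega^2.\tag{8}$$

*Proof.* If $\mathcal H$ contains some $h_1\notin G$, take $k=1$, $\omega=\lambda_0=1$ and $\lambda_1=0$. Then $|c_{h_1}|\ge1$, and (6) gives (8).

Otherwise take a maximal dissociated subset of $\mathcal H$, or take $h_1=0$ if $\mathcal H=\{0\}$. Every $h\in\mathcal H$ is a signed sum $\sum_l\delta_lh_l$. Write $\chi(h_l)=e^{\mathrm i\theta_l}$ with $|\theta_l|\le\pi$, and put

$$\omega=\min\Big\{1,|\kappa|+\sum_l|\theta_l|\Big\}.$$

The upper bound on $\omega$ follows from $|\kappa|+|\theta_l|\le3|1-e^{\kappa+\mathrm i\theta_l}|$.

Where $\omega=1$, set $\lambda_0=1$ and $\lambda_l=0$ for $l\ge1$. Elsewhere set $\lambda_0=-\kappa$ and $\lambda_l=-\mathrm i\theta_l$. Take $\lambda=\lambda_0+\sum_l\delta_l\lambda_l$.

Where $\omega=1$, the claims follow from (6). Elsewhere $c_h=(1-e^\zeta)\mathbf e_0$ and $\lambda=-\zeta$, with $\zeta=\kappa+\mathrm i\sum_l\delta_l\theta_l$ and $|\zeta|\le\omega<1$. The inequality $|e^\zeta-1-\zeta|\le\frac34|\zeta|^2$ gives $|c_h|\le2|\zeta|$ and $\operatorname{Re}(c_{h,0}\bar\lambda)\ge|\zeta|^2/4$. □

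The next lemma concerns vectors that are fixed before $v$ is drawn.

**Lemma 2.** *Let $D$ be a Hermitian Fourier multiplier with values in $(0,1]$, acting on every block. Let $t>0$ and let $s$ be a positive integer. Suppose that $z_0,\dots,z_k\in\mathbb R^G$, with $k\le\ell$, and $w_h\in\mathbb R^\Gamma$, for $h\in\mathcal H\subseteq\Gamma$, satisfy*

$$\|z_l\|\le t,\quad\|\hat z_l\|_\infty\le\frac t{\sqrt s},\quad\|Dw_h\|\le t,\quad\max_l|\langle Dw_h,z_l\rangle|\ge\frac{t^2}{Q^2}.$$

*Put $W_g(\alpha)=\{h\in\mathcal H:|\langle v,T_gw_h\rangle|\le\alpha t\}$. With probability at least $1-e^{-Q^2s}$, all but $Q^{-3}|\Gamma|$ elements $g$ satisfy*

$$|W_g(Q^{-9})|\le Q^{-3}|W_g(Q)|.\tag{9}$$

*Proof.* Let $r=Q^2s$, and let $L\subseteq\mathbb R^\Gamma$ be a subspace of dimension less than $r$, with orthogonal projector $\Pi_L$. Apply (2) to an orthonormal basis of $L$. The average over $g$ of $\|\Pi_LT_gz_l\|^2$ is then at most $rt^2/(Ms)=Q^{-11}t^2$.

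By Markov's inequality, outside a fraction $4(\ell+1)Q^{-7}\le Q^{-6}/2$ of the elements $g$, we have $\|\Pi_LT_gz_l\|\le t/(2Q^2)$ for all $l$. Also,

$$|\langle Dw_h,z_l\rangle|\le t\,\|\Pi_{L^\perp}T_gDw_h\|+t\,\|\Pi_LT_gz_l\|.$$

Hence every nonexceptional $g$ satisfies

$$\|\Pi_{L^\perp}T_gDw_h\|\ge t/(2Q^2)\qquad\text{for all }h\in\mathcal H.\tag{10}$$

Call a sequence of $r$ pairs $(g,h)$ *spread* if each vector $T_gDw_h$ is at distance at least $t/(2Q^2)$ from the span of its predecessors.

Let $\xi$ be an independent standard Gaussian vector, and put $v'=v+D\xi$. Define

$$B_g=\{h:|\langle v',T_gw_h\rangle|\le Qt/2\}.$$

Let $\mu$ give mass $1/(|\Gamma||B_g|)$ to each pair $(g,h)$ with $h\in B_g$. This measure depends only on $v'$, and each $g$ carries mass at most $1/|\Gamma|$. Let $X$ be the $\mu^{\otimes r}$-measure of the spread sequences whose terms all lie in

$$\mathcal A=\{(g,h):h\in W_g(Q^{-9})\}.$$

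With probability at least $1/2$, independently of $v$, all the numbers $|\langle D\xi,T_gw_h\rangle|$ are at most $Qt/4$. In that case $W_g(Q^{-9})\subseteq B_g\subseteq W_g(Q)$. If the conclusion of the lemma also fails, then $\mu(\mathcal A)\ge Q^{-6}$. Choosing the terms one at a time and using (10), we obtain $X\ge(Q^{-6}/2)^r$.

Given $v'$, the vector $v$ is Gaussian with covariance $D^2(I+D^2)^{-1}\succeq D^2/2$. Conditionally, it can therefore be written as $v''+D\xi'/\sqrt2$, where $\xi'$ is standard Gaussian and independent of $v''$. Condition on $v''$ as well. Along a spread sequence, each $\langle v,T_gw_h\rangle$ has standard deviation at least $t/(2\sqrt2Q^2)$ given its predecessors. It lies in $[-Q^{-9}t,Q^{-9}t]$ with conditional probability at most $3Q^{-7}$.

Thus $\mathbb EX\le(3Q^{-7})^r$. By Markov's inequality, the failure probability is at most $2(6/Q)^r\le e^{-r}$. □

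**Lemma 3.** *With probability $1-o(1)$, (5) holds for all $x\ne0$, all $\kappa\in\mathcal K$ and all $i<J$.*

*Proof.* Write $\tau=\tau_{i+1}$ and $\sigma=Q^{10}\tau$, so that $\tau_i=Q^7\sigma$. Call $h$ *regular* if $u_h\neq0$ and $s_h(\tau)<Qs_h(\tau_i)$. Rivals that are not regular contribute at most $\Psi_i(g)/Q$ to $\Psi_{i+1}(g)$.

*Step 1: dividing the regular shifts into $O(\ell^4Q)$ classes.* The number $n_h$ takes $O(\ell)$ values. For $\kappa\ne0$ this follows from $\|x\|/(2K)\le\|u_h\|\le3\|x\|$. For $\kappa=0$, the function $h\mapsto\|u_h\|$ is even and subadditive. Choose one shift for every second value of $n_h$. Their norms more than double from one to the next, so they are dissociated and number at most $\log_2|\Gamma|$.

Partition the regular shifts according to $n_h$ and the power of two $s$ with $s\le s_h(\tau)<2s$. There are $O(\ell^2)$ parts. Fix one, and rescale $x$ so that $n_h=1$ in it.

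For $h$ in this part, $s_h(\tau_i)>s/Q$. Frequencies with $|\hat u_h|<\sigma$ contribute at most $Q^{-7}s_h(\tau)\le s/(2Q)$ to that sum. Therefore

$$|\hat u_h|\ge\sigma\quad\text{at no fewer than }s/(2Q)\text{ frequencies}.\tag{11}$$

We remove classes from the part in rounds. Let $\mathcal H$ be the remaining set, and put $A=\max_{h\in\mathcal H}|\hat u_h|$. The next class consists of those $h\in\mathcal H$ for which

$$A\ge\sigma\ \text{ and }\ |\hat u_h|\ge A/(18\ell)\quad\text{at no fewer than }s/(4\ell Q)\text{ frequencies}.\tag{12}$$

If some shifts are left, apply Lemma 1 to them. By (7), the new function $A$ is at most $9\sum_l|\hat u_{h_l}|$. None of these $h_l$ satisfies (12). So $A$ drops by a factor of at least two at all but $s/(4Q)$ of the frequencies where it was at least $\sigma$. By (11), it drops at no fewer than $s/(4Q)$ such frequencies.

Now apply Lemma 1 to the whole part. Initially $A\ge\sigma$ forces $|\hat u_{h_l}|\ge\sigma/(9\ell)\ge\tau$ for some $l$, so it holds at no more than $2\ell s$ frequencies. Since $A\le2$ and $\sigma\ge K^{-52}$, each of them admits $O(\ell)$ such drops. Hence there are $O(\ell^2Q)$ rounds.

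*Step 2: a finite list of models.* A *model* consists of:

- values of $\kappa$ and $i$, and a power of two $s\in[1,K]$;
- a list $h_1,\dots,h_k$ as in Lemma 1, with its functions $\omega,\lambda_l$;
- a Hermitian function $\tilde f$ with values in $\tau(\mathbb Z+\mathrm i\mathbb Z)$ and $|\tilde f|\le7\ell$, having at most $48\ell s$ nonzero values, all at frequencies where $\omega>0$.

Let $\tilde x$ have Fourier transform $\tilde f/\omega$, taken to be zero where $\omega=0$. Put

$$\tilde u_h=\tilde x-e^\kappa T_h\tilde x,\qquad D=\min\{1,\sigma/|\tilde f|\},\qquad\hat z_l=\lambda_lD\hat{\tilde x},\qquad t=\ell\sigma\sqrt s.$$

Let $\mathcal H^+$ be the set of $h\in\Gamma$ such that

$$|c_h|\le3\omega\text{ everywhere},\qquad\|\tilde u_h\|\ge\tfrac12,\qquad\max_l|\langle D\tilde u_h,z_l\rangle|\ge t^2/Q^2.\tag{13}$$

The function $\omega D|\hat{\tilde x}|=\min\{\sigma,|\tilde f|\}$ is bounded by $\sigma$ and has norm at most $t/3$. Thus Lemma 2 applies to the vectors $w_h=\tilde u_h$, $h\in\mathcal H^+$.

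The list of models does not depend on $v$. For each $s$ it has $\exp(O(\ell^2s))$ members. By a union bound, with probability $1-o(1)$, the conclusion of Lemma 2 holds for every model and (3) holds. We work on this event.

*Step 3: each class has a model.* Fix a class, and let $\mathcal H$ and $A$ be those of its round. Apply Lemma 1 to $\mathcal H$ and put $f=\omega\hat x$. By (7),

$$A/3\le|f|\le3\ell A\le6\ell,\qquad\sum_\chi\min\{1,|f|/\tau\}\le6\ell s.\tag{14}$$

Round the real and imaginary parts of $f$ randomly and without bias to adjacent multiples of $\tau$. Do this independently, subject to Hermitian symmetry, and call the result $\tilde f$. Always $|\tilde f-f|\le2\tau$. By (14), the expected support size and $\tau^{-2}\mathbb E\|\tilde f-f\|^2$ are both at most $12\ell s$.

Suppose that $|c_h|\le3\omega$. By (3), $\langle v,T_g(\tilde u_h-u_h)\rangle$ is a sum of independent centered terms bounded by $B=O(\ell\tau)$, with total variance $V=O(\ell^3s\tau^2)$. Bernstein's inequality [18] bounds such a sum by $O(\sqrt{Vu}+Bu)$ outside an event of probability $2e^{-u}$. Take $u=10\ell$ and a union bound over $g,h$.

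Together with Markov's inequality, this gives an outcome $\tilde f$ with at most $48\ell s$ nonzero values such that, for all these $g,h$,

$$\max\big\{\|\tilde u_h-u_h\|,\ |\langle v,T_g(\tilde u_h-u_h)\rangle|\big\}\le Q\tau\sqrt s\le\tfrac12Q^{-9}t\le\tfrac14.\tag{15}$$

This outcome defines a model.

We claim that the class lies in $\mathcal H^+$. The first two conditions of (13) follow from (7) and (15). At the frequencies in (12), we have $|c_h|/\omega\ge1/(54\ell^2)$ and $|\tilde f|\ge\sigma/4$ by (14). Hence

$$\|D\tilde u_h\|^2\ge\frac s{4\ell Q}\Big(\frac\sigma{216\ell^2}\Big)^2=\Omega\Big(\frac{t^2}{\ell^7Q}\Big).$$

By (8), some signed sum of the $z_l$ has inner product at least $\|D\tilde u_h\|^2/16-2|\kappa|t^2$ with $D\tilde u_h$. One of its terms contributes $\Omega(t^2/(\ell^8Q))\ge t^2/Q^2$. This is the third condition.

*Step 4: counting rivals.* If $h$ belongs to the class and is a rival of $g$ at step $i+1$, then $h\in W_g(Q^{-9})$ by (15). The class therefore contributes at most $|W_g(Q^{-9})|/s$ to $\Psi_{i+1}(g)$.

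Next take any $h\in W_g(Q)$, which need not belong to the class. By (13) and (15), $n_h\ge1/4$ and $\|Du_h\|\ge t/(2Q^2)$. Moreover,

$$D|\hat u_h|\le3D|f|\le4\sigma\le n_h\tau_i.$$

It follows that $\|Du_h\|^2\le4\sigma\sum_\chi\min\{n_h\tau_i,|\hat u_h|\}=4\sigma n_h\tau_is_h(\tau_i)$. Therefore

$$(n_h\tau_i)^2s_h(\tau_i)\ge\frac{Q^7}{16}\cdot\frac{t^2}{4Q^4}\ge(2Qt)^2\ge\langle v,T_gu_h\rangle^2.$$

So $h$ is a rival at step $i$. Since $|\hat u_h|\le3|f|$, (14) also gives $s_h(\tau_i)\le6\ell s$. Thus $|W_g(Q)|\le6\ell s\,\Psi_i(g)$.

By (9), the class contributes at most $6\ell Q^{-3}\Psi_i(g)$, except for $Q^{-3}|\Gamma|$ elements $g$. Summing over the $O(\ell^4Q)$ classes proves (5). □

## 3. SAMPLING MATRIX AND RECONSTRUCTION ALGORITHM

The design attaches a little information to each value $F(g)=\langle v,T_gx\rangle$, namely the values at some neighboring positions and two measurements of the signal.

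List as $d_1,\dots,d_{q-2}\in G$ the elements $1,2,4,\dots$ smaller than $n$ in each cyclic factor $\mathbb Z_n$. Then $q-2\le2\ell$. Binary expansion writes every $h\in G$ as a sum of distinct $d_b$.

Let $U$ be the orthogonal map of $\mathbb R^G$ that multiplies each Fourier coefficient by a random sign. The signs are equal at conjugate frequencies and otherwise independent.

Write $\bar g$ for the $G$-component of $g\in\Gamma$. Define $F_0=0$ and

$$F_b(g)=F(g+d_b)\ \ (1\le b\le q-2),\qquad F_{q-1}(g)=x(\bar g),\qquad F_q(g)=(Ux)(\bar g).$$

Each $F_b(g)$ has the form $\langle p_b,T_gx\rangle$. For $1\le b\le q-2$ we have $p_b=T_{-d_b}v$, and the last two vectors have norm $\sqrt M$. Under (3), $v$ and all the $p_b$ have norm at most $K$.

With $\gamma=K^{-65}$, the sampling matrix is

$$(\Phi x)_{b,g}=e^{b/K}\big(F(g)+\gamma F_b(g)\big),\qquad0\le b\le q,\quad g\in\Gamma.\tag{16}$$

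We call $b$ the *type* of a sample. The matrix consists of $(q+1)M\le\ell^{132}$ filters, so $N\le K^2$. The filters have norm at most $2K$. We divide them by $2K$ only at the end of the proof of Theorem 1.

Let $k_0=\lfloor K/\ell^7\rfloor$. Let $H$ keep the $k_0$ entries of a vector that are largest in modulus and set the others to zero. All ties below are broken by fixed rules, so only step 6 is random.

---
**Algorithm 1** One reconstruction trial

1. Put $R=\|y\|_\infty$. **If** $R\le K^{66}\epsilon_{\max}$, **return** $0$.
2. Sort $y$ and cut it into *clumps* at every gap longer than $\beta=K^{-60}R$. For each clump, let $I$ be its convex hull extended by $\beta/2$ at both ends.
3. Keep the clump if the intervals $e^{b/K}I$, $0\le b\le q$, all contain the same number of samples.
4. **For** each rank in a kept clump, form a *record* $r$. Let $Y_b(r)$ be $e^{-b/K}$ times the sample of that rank in $e^{b/K}I$. Put $Z_b(r)=(Y_b(r)-Y_0(r))/\gamma$.
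5. **For** $1\le b\le q-2$, find a maximum bipartite matching among the pairs of records $(r,r')$ with $|Z_b(r)-Y_0(r')|\le3\epsilon_{\max}/\gamma$. Extend it to a permutation $\pi_b$ of the records.
6. Choose a record $r_0$ uniformly. **For** nonzero $h\in G$, put $r_h=\pi_b(r_{h-d_b})$, where $d_b$ is the last term of the binary expansion of $h$.
7. Put $a(h)=Z_{q-1}(r_h)$, $a'(h)=Z_q(r_h)$, $c=Ua-a'$ and $w=0$.
8. **Repeat** $\lceil\log_2(2+\|c\|/\epsilon_{\max})\rceil$ times: $w'\leftarrow H(Uw-c)$, then $w\leftarrow H(U^T(c+w'))$.
9. **Return** $a-w$.
---

## 4. NOISE ROBUSTNESS OF THE ALGORITHM

**Theorem 3.** *With probability $1-o(1)$ over $v$ and $U$, the following holds for every instance of (1) with the matrix (16) and $\epsilon_{\max}>0$. With probability $1-O(1/\ell)$ over step 6, Algorithm 1 returns a signal within distance $K^{121}\epsilon_{\max}$ of a shift of $x$.*

*Proof.* Assume (3) and the conclusions of Theorem 2 and of Lemma 5 below. Write $\varepsilon=\epsilon_{\max}$. By (2) and (3), $\max_g|F(g)|\ge\|x\|/\sqrt M$. Hence

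$$\|x\|/\sqrt M-\varepsilon\le R\le2K\|x\|+\varepsilon.\tag{17}$$

If the algorithm stops at step 1, then $\|x\|\le K^{67}\varepsilon$ and we are done.

Otherwise, Lemma 4 below assigns to each isolated $g$ its own record $r$, which satisfies

$$|Y_0(r)-F(g)|\le\varepsilon,\qquad|Z_b(r)-F_b(g)|\le2\varepsilon/\gamma\quad(1\le b\le q).\tag{18}$$

Call these records *genuine*, with label $g$. The same lemma bounds the total number of records by $(1+q/Q)|\Gamma|$.

*Links.* Fix $1\le b\le q-2$. The pairs of genuine records with labels $(g,g+d_b)$ form an admissible matching of size at least $(1-2/Q)|\Gamma|$. Call a link $r\mapsto\pi_b(r)$ *sound* if it belongs to the computed matching and both ends are genuine. All but a fraction $O(\ell/Q)$ of the links are sound.

If a sound link has labels $g,g'$, then $|F(g+d_b)-F(g')|\le6\varepsilon/\gamma$. Since $g'$ is isolated,

$$\|T_{g+d_b}x-T_{g'}x\|\le6K^{118}\varepsilon.\tag{19}$$

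*Paths.* Call $h\in G$ *good* if $r_0$ is genuine and all links on the path from $r_0$ to $r_h$ are sound. This path has at most $2\ell$ links. Each record on it is uniformly distributed, because the $\pi_b$ are permutations. So each $h$ fails to be good with probability $O(\ell^2/Q)=O(\ell^{-8})$. By Markov's inequality, with probability $1-O(1/\ell)$, all but $k_0$ elements $h$ are good. Assume this from now on.

Let $g_0$ be the label of $r_0$, and put $x^*=T_{\bar g_0}x$. Shifts are isometries, so the errors (19) add along a path. For good $h$, the label $g_h$ of $r_h$ therefore satisfies

$$\|T_{g_h}x-T_{g_0+h}x\|\le12\ell K^{118}\varepsilon.$$

Using (18) and $\|p_b\|\le K$, we obtain

$$a=x^*+w_1+\nu_1,\qquad a'=Ux^*+w_2+\nu_2,$$

where $w_1,w_2$ are $k_0$-sparse and $\|\nu_1\|_\infty,\|\nu_2\|_\infty\le K^{120}\varepsilon$.

*Error correction.* We have $c=Uw_1-w_2+\nu$ with $\|\nu\|\le2K^{120.5}\varepsilon$.

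Let $p$ be $k_0$-sparse, let $z$ be arbitrary, and let $E$ be the union of the supports of $p$ and $H(p+z)$. Then $H(p+z)$ is a best $k_0$-sparse approximation to the restriction $(p+z)_E$. Consequently $\|H(p+z)-p\|\le2\|z_E\|$. With Lemma 5, the two updates in step 8 thus satisfy

$$\|w'-w_2\|\le\tfrac15\|w_{\rm old}-w_1\|+2\|\nu\|,\qquad\|w_{\rm new}-w_1\|\le\tfrac15\|w'-w_2\|+2\|\nu\|.$$

Lemma 5 also bounds the initial error: $\|w_1\|\le2\|Uw_1-w_2\|\le2\|c\|+2\|\nu\|$. After step 8 we therefore have $\|w-w_1\|\le\varepsilon+3\|\nu\|$. Hence $\|a-w-x^*\|\le K^{121}\varepsilon$. □

**Lemma 4.** *Assume (3) and the conclusion of Theorem 2, and let $R>K^{66}\epsilon_{\max}$. Then Algorithm 1 forms at most $(1+q/Q)|\Gamma|$ records. Among them are distinct records satisfying (18), one for each isolated $g$.*

*Proof.* By (17), $\|x\|/K\le R\le3K\|x\|$. Hence the observed sample $(b,g)$ is within $3K^{-64}\|x\|\le\beta/100$ of $e^{b/K}F(g)$. Each interval $I$ has length at most $N\beta\le3K^{-57}\|x\|$.

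Let $g$ be isolated. For $0\le b\le2q$, $0\le b'\le q$ and $b\ne b'$, (4) gives

$$|e^{b/K}F(g)-e^{b'/K}F(g')|\ge\tfrac12K^{-54}\|x\|\qquad\text{for all }g'.$$

So every sample within $K^{-55}\|x\|$ of $e^{b/K}F(g)$ has type $b$. If $b>q$, there is no such sample.

Suppose that a clump contains the sample $(b,g)$ with $b\ge1$. Then $e^{q/K}I$ contains no sample, and the clump is rejected. Kept clumps therefore contain only samples of type zero and samples at non-isolated positions. This proves the bound on the number of records.

Now consider the clump containing $(0,g)$. For each $b$, the interval $e^{b/K}I$ contains only samples of type $b$. Let $E$ be the set of $g'$ whose type-zero sample lies in the clump. For every $g'$, the sample $(b,g')$ divided by $e^{b/K}$ is within $\beta/50$ of the sample $(0,g')$. The clump is separated from all other samples by more than $\beta$. Hence $e^{b/K}I$ contains exactly the type-$b$ samples of $E$, and the clump is kept.

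Order $E$ by the values of $F$, breaking ties once and for all. By (4), every isolated $g\in E$ satisfies

$$\gamma|F_b(g)-F_b(g')|\le\gamma K\|T_gx-T_{g'}x\|\le|F(g)-F(g')|.$$

So the order statistic of $F+\gamma F_b$ on $E$ at the rank of $g$ equals $F(g)+\gamma F_b(g)$. Noise changes each order statistic by at most $\epsilon_{\max}$. The record of that rank therefore satisfies (18). □

**Lemma 5.** *With probability $1-o(1)$, $|\langle z,Uz'\rangle|\le\frac1{10}\|z\|\|z'\|$ for all $2k_0$-sparse $z,z'\in\mathbb R^G$.*

*Proof.* We use the covering argument of [15]. Let $\Sigma$ be the set of $2k_0$-sparse vectors in the unit ball. Let $\mathcal N(u)$ be its covering number for the norm $\|\hat z\|_\infty$.

The variable $\langle z,Uz'\rangle$ is a sum of independent random signs with fixed coefficients. On $\Sigma^2$, its increments between $(z,z')$ and $(p,p')$ are subgaussian with parameter $O(\|\hat z-\hat p\|_\infty+\|\hat z'-\hat p'\|_\infty)$. Dudley's inequality [18] gives

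$$\mathbb E\sup_{z,z'\in\Sigma}|\langle z,Uz'\rangle|=O\Big(\int_0^\varrho\sqrt{\log\mathcal N(u)}\,du\Big),\qquad\varrho=\sqrt{2k_0/K}.$$

Every $z\in\Sigma$ is a convex combination of zero and the signed coordinate vectors multiplied by $\sqrt{2k_0}$. Their Fourier coefficients have modulus at most $\varrho$. By Hoeffding's inequality, some average of $n$ of them is within $O(\varrho\sqrt{\ell/n})$ of $z$ in our norm. There are at most $(2K+1)^n$ averages, so $\log\mathcal N(u)=O(\varrho^2\ell^2/u^2)$.

For $u<1/K$, use the volume bound $\log\mathcal N(u)\le K\log(3/u)$ instead. The integral is then $O(\varrho\ell^2+\sqrt{\ell/K})=o(1)$, and Markov's inequality finishes the proof. □

*Proof of Theorem 1.* Work on the events used for Theorem 3.

For (i), take $y=\Phi x$ and any $\epsilon_{\max}>\|\Phi x-P\Phi x'\|_\infty$. These data are an instance of (1) for both $x$ and $x'$. More than half of the choices in step 6 succeed for each signal, so some output succeeds for both. Letting $\epsilon_{\max}$ decrease gives

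$$\operatorname{dist}(x,x')\le2K^{121}\|\Phi x-P\Phi x'\|_\infty.\tag{20}$$

For (ii), repeat Algorithm 1 until its output satisfies

$$\|\operatorname{sort}(\Phi x_{\rm out})-\operatorname{sort}(y)\|_\infty\le3K^{122}\epsilon_{\max}.$$

Every successful trial passes this test, so the expected number of trials is at most two. By (20), any output that passes has error at most $8K^{243}\epsilon_{\max}$.

Steps 2–4 use sorting and binary search. The matchings in step 5 are found by a greedy scan of two sorted lists. Products with $U$ and $\Phi$ use the fast Fourier transform with precomputed roots of unity. Each of these tasks costs $K\,\mathrm{polylog}(K)$ operations. Since $\|c\|\le4\sqrt KR/\gamma$, step 8 has $O(\ell+\log(2+\|x\|/\epsilon_{\max}))$ rounds.

Finally, dividing the filters by $2K$ gives them norm at most one and multiplies both error bounds by $2K$. □

## 5. NOISE GAIN AND COMPLEXITY COMPARED TO EARLIER WORK

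### 5.1. Necessity of polynomial noise gain

A standard packing argument shows that the distortion cannot be made polylogarithmic with this number of samples.

**Lemma 6.** *Let $\Phi$ be any shift-invariant sampling matrix with $N$ rows. Suppose that, for all $x,x'$,*

$$\Lambda^{-1}\operatorname{dist}(x,x')\le\|\operatorname{sort}(\Phi x)-\operatorname{sort}(\Phi x')\|\le\operatorname{dist}(x,x').$$

*Then $\Lambda=\Omega(K/\log^2N)$.*

*Proof.* We may assume $\Lambda\le K$. Take a maximal subset of the unit ball whose points have pairwise $\operatorname{dist}$ at least $1/2$. Its shifts form a $1/2$-net, so it has at least $2^K/K$ elements.

Put $\eta=1/(10\Lambda)$. In each sorted sample vector, replace entries of modulus below $\eta/\sqrt N$ by zero. Round the others toward zero to the nearest value $\pm(1+\eta)^{-j}$. This moves the vector by at most $2\eta$, so distinct points retain distinct images.

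There are $O(\Lambda\log N)$ possible entry values, and a sorted vector is determined by their multiplicities. Hence $(N+1)^{O(\Lambda\log N)}\ge2^K/K$. □

Our proof gives $\ell^{132}$ filters and the factors $K^{123}$ and $K^{245}$ in parts (i) and (ii) of Theorem 1. We do not determine the best exponents, and we make no claim about practical values of $K$.

### 5.2. Unlabeled sensing

The algorithm of [1] applies to general matrices and takes $O(KN^{K+1})$ operations. The noise bound for its exponentially spaced planar design grows like $2^N$.

Unnikrishnan, Haghighatshoar and Vetterli [2] prove uniqueness for $2K$ generic rows, and leave efficient recovery and universal stability open. Recovery for arbitrary matrices is NP-hard [3]. Lattice reduction recovers a fixed signal from noiseless Gaussian measurements in polynomial time [4]. Hong and Tsakiris [5] study uniqueness for Toeplitz matrices. Theorem 1 concerns a designed matrix and recovery up to a shift, and it holds for all signals and all bounded noise at once.

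### 5.3. Invariants of group orbits

Max filtering separates orbits with $2K$ generic filters [6]. Balan and Tsoukanis [7] prove a similar bound for sorted filter responses, and give a semialgebraic criterion for using fewer filters. For such maps, separation implies a bi-Lipschitz bound, without a general polynomial estimate of its constants [8]. For unordered point clouds, the numbers of projections in [9, 10] are at least linear in the dimension. These sorting constructions sort each filter's outputs separately, whereas (1) pools them.

The bispectrum inversion guarantees in [11] assume nonvanishing Fourier coefficients. The two-sided stability bounds for the cyclic sketch in [12] require nondegeneracy conditions.

### 5.4. Origin of the techniques

Aligning one-dimensional data by slightly perturbing a projection is an idea used for Gaussian mixtures by Kalai, Moitra and Valiant [13]. Dissociated sets are standard in additive combinatorics [14]. The rounding in Lemma 3 is a form of Maurey's empirical method, and Lemma 5 follows Rudelson and Vershynin [15]. The map $U$ is a random convolution as in Romberg [16]. Step 8 is a variant of iterative hard thresholding [17]. The main new ingredient is Theorem 2, which gives polynomial separation for all signals from polylogarithmically many filters.
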